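# On Crossing Reduced Rank Hypersurfaces: Controllability of Bilinear Systems with Irreducible Control Algebras of Full Generic Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** For bilinear systems with drift, the Lie algebra rank condition is necessary but not sufficient for controllability. The recent criteria based on reduced rank points require that these points form no curved hypersurface. We settle controllability in the curved case, in every dimension, for systems with unbounded inputs whose control Lie algebra is irreducible and has full rank at some point. For these systems the rank condition is sufficient unless the drift or its negative preserves a cone from one of three families: symmetric cones, indefinite quadratic cones, and cones of stable polynomials bounded by a Freudenthal quartic. All three families occur. We also characterize near-controllability of the same systems, apart from those of the matrix form $\dot X=PX+XR$, which are never controllable. An algorithm and an example are given.

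## I. Introduction

The Lie algebra rank condition decides controllability of a bilinear system without drift, and the algebras satisfying it were classified by Boothby and Wilson [4]. With a drift, the transition matrices form only a semigroup, and the rank condition yields only accessibility. Sufficient conditions are available [5]–[7]. There is also an exact criterion on $SL(n,\mathbb R)$ [8], but it requires excluding invariant cones in all exterior powers.

Zhao and Tie [2], [3] proposed to study instead the points where the Lie algebra of the control matrices loses rank, and to cross these points with the drift. They obtained algebraic criteria for near-controllability when the separating walls are hyperplanes. In [1] they used Darboux polynomials to test whether a curved wall can be present. That test does not determine what happens when one is present. The difficulty is that a drift may cross a curved wall in one direction only.

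We solve this problem for control algebras that are irreducible and have full rank at some point, with unbounded inputs. Their walls can have arbitrarily high degree. Nevertheless, under the rank condition, only three families of walls can obstruct controllability. Two bound familiar invariant sets, namely symmetric cones and quadratic cones. The third consists of quartics bounding nonconvex cones of stable polynomials. For every other wall, a system that is not of the form $\dot X=PX+XR$ is nearly controllable exactly when the wall is not invariant under the drift. To our knowledge, these criteria are new.

The proof relies on the Sato–Kimura classification of prehomogeneous vector spaces [9]. Crossing walls with the drift is the idea of [3]; see [10] for invariant orthants. The use of a cone of admissible generators comes from [5], [11]. The averaging and extreme weight arguments follow Vinberg's theory of invariant cones [12].

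Section II states and proves the criteria. Section III turns them into an algorithm and works out an example, and Section IV lists what remains open.

## II. Analysis of the Hypersurface Case via Classification of Control Algebras

### A. Problem Formulation

Consider

$$\dot x=\Big(A+\sum_{i=1}^m u_iB_i\Big)x,\qquad x\in V=\mathbb R^n,\quad n\ge2, \tag{1}$$

with piecewise constant inputs $u\in\mathbb R^m$. The system is *controllable* if every nonzero state can be steered to every nonzero state. It is *nearly controllable* if this holds for all initial and terminal states outside two sets of measure zero. The *rank condition* means that $\mathfrak lx=V$ for all $x\ne0$, where $\mathfrak l$ is the Lie algebra generated by $A,B_1,\dots,B_m$.

Let $\mathfrak g$ be the Lie algebra generated by $B_1,\dots,B_m$, and let $G$ be its connected group. The *reduced rank set* is $Z=\{x:\mathfrak gx\ne V\}$.

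**Assumption 1.** The algebra $\mathfrak g$ acts irreducibly on $V$, and $Z\ne V$.

Write $\mathcal L_Xp(x)=dp(x)Xx$. A polynomial $p$ is a *Darboux polynomial* of $X$ if $\mathcal L_Xp=\kappa p$ for a constant $\kappa$. A real zero of $p$ is *regular* if $dp\neq0$ there.

**Lemma 1.** *Let Assumption 1 hold and let $\dim Z=n-1$.*

1. *Up to a set of codimension at least two, $Z=\{f=0\}$. Here $f$ is real, homogeneous of degree at least two, irreducible over $\mathbb C$, and has a regular zero.*
2. *The Lie algebra $\mathfrak h=\{X:\mathcal L_Xf\in\mathbb Rf\}$ contains $\mathfrak g$. It is the sum of the semisimple algebra $\mathfrak h'=[\mathfrak h,\mathfrak h]$ and a center $\mathfrak c$, which is $\mathbb R$ or $\mathbb C$.*
3. *Every complex polynomial on $V$ annihilated by $\mathfrak h'$ is a polynomial in $f$. The commutant of $\mathfrak h'$ is $\mathfrak c$.*

*Proof.* The set $Z$ is a $G$-invariant real algebraic cone. Each irreducible component of dimension $n-1$ is therefore a $G$-invariant cone. It is the zero set of an irreducible real polynomial $f$ with a regular zero, and $f$ is a homogeneous Darboux polynomial of $\mathfrak g$. It is not linear, since $\mathfrak g$ is irreducible. It is irreducible over $\mathbb C$, since a product $p\bar p$ has no regular zero.

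An irreducible linear Lie algebra is reductive, and its central elements have the form $\lambda I+\mu\mathbf i$ with $\mathbf i^2=-I$. Let $p$ be a real homogeneous Darboux polynomial of $\mathfrak g$. Its cofactor vanishes on brackets. On $\lambda I+\mu\mathbf i$ it equals $\lambda\deg p$, because the flow of $\mathbf i$ is periodic. Hence $p^{\deg f}/f^{\deg p}$ is constant on an open orbit, and $p$ is a multiple of a power of $f$. This proves 1). Since $\mathfrak h$ is irreducible and contains $I$, 2) follows.

A polynomial annihilated by $\mathfrak h'$ is a sum of such polynomials $p$ that are eigenvectors of $\mathfrak c$. For each of them, $p\bar p$ is a real Darboux polynomial of $\mathfrak g$. So $p$ is a multiple of a power of $f$. Every invertible matrix commuting with $\mathfrak h'$ therefore preserves $\mathbb Rf$. Thus the commutant of $\mathfrak h'$ lies in $\mathfrak h$, and equals $\mathfrak c$. ∎

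The polynomial $f$ divides every determinant $\det[X_1x,\dots,X_nx]$ with $X_j\in\mathfrak g$. So $f=0$ is a reduced rank hypersurface germ of each $B_i$ in the sense of [1].

To describe the exceptions, we recall the *Euclidean cubic Jordan algebras* $J$ and their norms $N$ [13], [14]:

- $J=\mathbb R$, with $N(z)=z^3$;
- $J=\mathbb R\oplus\mathbb R^l$ for $l\geq1$, with $N(s,v)=s(v_1^2-v_2^2-\dots-v_l^2)$;
- $J=\mathrm{Herm}_3(\mathbb D)$ for $\mathbb D=\mathbb R,\mathbb C,\mathbb H,\mathbb O$, with $N=\det$.

Let $e$ be the unit, $\Omega$ the open cone of invertible squares, and $\langle\cdot,\cdot\rangle$ the trace form, with $\langle e,e\rangle=3$. Let $z^\#=N(z)z^{-1}$ be the gradient of $N$. Denote by $\mathcal P(J)$ the space of real polynomials

$$p(z)=aN(z)+\langle b,z^\#\rangle+\langle c,z\rangle+d .$$

Such a polynomial is *stable* if it has no zero in the tube $J+i\Omega$. The *Freudenthal quartic* on $\mathcal P(J)$ is

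$$f=(ad-\langle b,c\rangle)^2+4aN(c)+4dN(b)-4\langle b^\#,c^\#\rangle. \tag{2}$$

For $J=\mathbb R$, it is proportional to the discriminant of a cubic, and stability means that all roots are real.

**Definition 1 (Exceptional Cone).** A set $\mathcal K$ is an exceptional cone of $f$ if one of the following holds after a linear change of coordinates and a rescaling of $f$.

- **(E1)** $V=\mathrm{Herm}_r(\mathbb D)$ with $r\ge3$ and $\mathbb D=\mathbb R,\mathbb C,\mathbb H$, or $V=\mathrm{Herm}_3(\mathbb O)$. Here $f=\det$ and $\mathcal K$ is the positive semidefinite cone.
- **(E2)** $n\ge3$, $f$ is a nondegenerate indefinite quadratic form, and $\mathcal K=\{f\ge0\}$.
- **(E3)** $V=\mathcal P(J)$, $f$ is given by (2), and $\mathcal K$ is the closure of the set of stable $p$ with $f(p)\ne0$.

We say that a matrix $X$ *preserves* a set if $e^{tX}$ maps the set into itself for all $t\ge0$.

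**Definition 2 (Sylvester Type).** A set of operators is of Sylvester type if $V$ can be identified with the matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ of some size, with at least two rows and two columns, so that each operator has the form $X\mapsto PX+XR$. System (1) is of Sylvester type if $\{A,B_1,\dots,B_m\}$ is.

Such a system preserves the rank of $X$. It therefore violates the rank condition and is not controllable.

**Theorem 1 (Near-Controllability).** *Let Assumption 1 hold. If $\dim Z\le n-2$, then (1) is nearly controllable. If $\dim Z=n-1$ and (1) is not of Sylvester type, then (1) is nearly controllable if and only if both of the following hold:*

- **(N1)** *$f$ is not a Darboux polynomial of $A$;*
- **(N2)** *neither $A$ nor $-A$ preserves an exceptional cone of $f$.*

**Theorem 2 (Controllability).** *Let Assumption 1 hold. Then (1) is controllable if and only if it satisfies the rank condition and, when $\dim Z=n-1$, condition (N2). Every cone in (E1)–(E3) is invariant for some system satisfying Assumption 1 and the rank condition.*

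**Remark 1.** Condition (N2) is empty unless $f$ belongs to one of the three families. Theorem 2 does not exclude any drift, but the exclusion in Theorem 1 is needed. Let $\mathfrak{so}(3,3)\oplus\mathfrak{gl}_3(\mathbb R)$ act on triples of vectors in $\mathbb R^{3,3}$. Then $f$ is the Gram determinant, which has no exceptional cone. For $v\ne0$, the drift acting on each vector by $x\mapsto\langle v,x\rangle v$ satisfies (N1). Yet it preserves positive definiteness of the Gram matrix.

### B. Invariant Regions

Let $\dim Z=n-1$, and let $H$ be the connected group of $\mathfrak h$. A *chamber* is a connected component of $\{f\ne0\}$. A *region* is the closure of the union of some, but not all, chambers. Regions are $H$-invariant.

For a region $C$, let $\partial^*C$ be the set of regular zeros of $f$ on its boundary. This set is nonempty, because the singular zeros have codimension at least two. It is a union of connected components of the set of regular zeros. On each component, the inward conormal is $\xi_x=\pm df(x)$ with a fixed sign. Define

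$$\mathcal W(C)=\{X:\ \xi_x(Xx)\ge0\ \text{ for all }x\in\partial^*C\}.$$

This closed convex cone is invariant under conjugation by $H$.

A nonempty relatively open set of regular zeros is Zariski dense in $\{f=0\}$. Hence

$$\mathcal L_Xf=0\text{ on such a set}\quad\Longrightarrow\quad X\in\mathfrak h. \tag{3}$$

In particular $\mathcal W(C)\cap-\mathcal W(C)=\mathfrak h$, so the cone $\mathcal W(C)/\mathfrak h$ is pointed.

**Lemma 2.** *A matrix preserves $C$ if and only if it lies in $\mathcal W(C)$. System (1) fails to be nearly controllable if and only if $A\in\mathcal W(C)$ for some region $C$.*

*Proof.* A matrix preserving $C$ clearly lies in $\mathcal W(C)$, and elements of $\mathfrak h$ preserve $C$. Let $X\in\mathcal W(C)\setminus\mathfrak h$. The set $\{f=\mathcal L_Xf=0\}$ has codimension at least two, so the trajectories of $X$ meeting it fill a null set. Every other trajectory meets $\{f=0\}$ only transversally and at regular zeros, so it cannot leave $C$. By continuity, $X$ preserves $C$.

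If $A\in\mathcal W(C)$, then every $A+\sum u_iB_i$ preserves $C$. Both $C$ and its complement have interior points, so (1) is not nearly controllable.

For the converse, draw an arrow from one chamber to another if $Ax$ points strictly from the first into the second at some regular zero $x$. Suppose that $A$ lies in no $\mathcal W(C)$. Then every nonempty proper set of chambers has an outgoing arrow, so the graph is strongly connected.

Let $x\notin Z$, and let $R$ be the closure of its reachable set. Since $e^{\varepsilon A+sB_i}\to e^{sB_i}$ as $\varepsilon\to0^+$, the set $R$ is $G$-invariant. Each chamber with $Z$ removed is connected and is a union of open orbits, hence is one orbit. Thus $R$ contains the chamber of $x$. Following the arrows gives $R=V$.

For $y\notin Z$ we have $\mathfrak ly=V$. So the set of states that can be steered to $y$ has interior points [6], and it meets the reachable set of $x$. ∎

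If $\dim Z\le n-2$, then $V\setminus Z$ is one orbit, and the same argument proves the first assertion of Theorem 1.

Through Lemma 7, we fix a region $C$, write $\mathcal W=\mathcal W(C)$, and assume:

**(S)** *$\mathcal W\ne\mathfrak h$, and $\mathcal W$ is not of Sylvester type.*

Since $\mathcal W/\mathfrak h$ is pointed, averaging one of its nonzero elements over a compact subgroup of $H$ gives a nonzero element.

**Lemma 3.** *No compact subgroup $K\subset H$ acts irreducibly on $V$.*

*Proof.* Suppose one does. Averaging gives $X\in\mathcal W\setminus\mathfrak h$ commuting with $K$. For a $K$-invariant inner product, the symmetric part of $X$ is scalar. We may therefore take $X$ skew-symmetric. The closure of $\{e^{tX}:t\ge0\}$ is then a group, so $-X$ also preserves $C$. This gives $X\in\mathfrak h$, a contradiction. ∎

**Lemma 4.** *The algebra $\mathfrak h$ has no simple ideal $\mathfrak s$ of either of the following kinds:*

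- *(a) $\mathfrak s=\mathfrak{sl}_r(\mathbb R)$ with $r\ge3$, or $\mathfrak s=\mathfrak{sl}_r(\mathbb H)$ with $r\ge2$, and $V$ is a sum of copies of the standard module;*
- *(b) $\mathfrak c=\mathbb R+\mathbb R\mathbf i$ and $\mathbf i\mathfrak s=\mathfrak s$.*

*Proof.* Suppose $\mathfrak s$ exists. We first choose a nonzero $Y\in\mathfrak s$, diagonalizable over $\mathbb R$, and a compact group $T\subset H$ commuting with $Y$. We require that $T$ fix no nonzero $X\in\operatorname{End}(V)$ with $[Y,X]=\mu X$ and $\mu>0$.

In case (a), take $Y=\operatorname{diag}(1,0,\dots,0,-1)$, and let $T$ consist of the diagonal sign matrices in $SL_r(\mathbb R)$ or $SL_r(\mathbb H)$. Each off-diagonal block of $X$ is negated by some element of $T$.

In case (b), take a coroot $Y$ and $T=\{e^{\mathbf i\theta}e^{\mathbf i\phi Y}\}$. A matrix fixed by $T$ commutes with $\mathbf i$ and $\mathbf iY$, hence with $Y$.

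Now let $M=\operatorname{span}(\mathcal W)/\mathfrak h$. On $M$, the operator $\operatorname{ad}Y$ is diagonalizable and has trace zero. Suppose it is nonzero, with largest eigenvalue $\mu>0$. Some $w\in\mathcal W/\mathfrak h$ then has a nonzero component

$$w_\mu=\lim_{t\to\infty}e^{-\mu t}e^{t\operatorname{ad}Y}w\in\mathcal W/\mathfrak h .$$

Its $T$-average is zero, which is impossible. So $Y$ acts trivially on $M$, and so does the simple algebra $\mathfrak s$. By complete reducibility, $\mathcal W\subset\mathfrak s+\mathfrak z$, where $\mathfrak z$ is the commutant of $\mathfrak s$.

The $\mathfrak s$-module $V$ is isotypic. It is thus a space of matrices over $\mathbb R$, $\mathbb H$ or $\mathbb C$ with at least two rows, on which $\mathfrak s$ acts from the left and $\mathfrak z$ from the right. By (S), there is only one column. In case (a), $\mathfrak s$ is then transitive on $V\setminus\{0\}$, although it preserves $\{f=0\}$. In case (b), $\mathfrak z=\mathfrak c$, so $\mathcal W=\mathfrak h$. Both are contradictions. ∎

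### C. Classification of the Control Algebras

Put $E=V\otimes\mathbb C$ if $\mathfrak c=\mathbb R$, and $E=V$ if $\mathfrak c=\mathbb C$. Then $E$ is an irreducible complex $\mathfrak h'_{\mathbb C}$-module, and $\mathbb C\oplus\mathfrak h'_{\mathbb C}$ has an open orbit in it. Lemma 1 shows that $\mathfrak h'\ne0$.

Complex conjugation permutes the simple factors of $\mathfrak h'_{\mathbb C}$. Every factor acts nontrivially on $E$, since otherwise it and its conjugate would give an ideal as in Lemma 4(b). The module $E$ is a tensor product of modules of these factors.

Call a factor *natural* if it is $\mathfrak{sl}_r$ acting on $\mathbb C^r$ or its dual, with $r\ge2$. By Lemma 4(a), a natural factor that is stable under conjugation has real form $\mathfrak{su}(k,l)$. This includes $\mathfrak{sl}_2(\mathbb R)=\mathfrak{su}(1,1)$.

We use the classification [9, §7] in the following form.

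**Sato–Kimura Theorem.** *Let a nonzero complex semisimple algebra act faithfully and irreducibly on $E$. Suppose that, together with the scalars, it has an open orbit. Then one of the following holds.*

1. *$E=U\otimes\mathbb C^r$, where $\mathfrak{sl}_r$ is a natural factor, the other factors act on $U$, and $\dim U<2r$.*
2. *There is no nonconstant invariant polynomial. The module is $\Lambda^2\mathbb C^{2r+1}$, or $\Lambda^2\mathbb C^{2r+1}\otimes\mathbb C^2$, or $\mathbb C^{2k}\otimes\mathbb C^{2r+1}$ for $\mathfrak{sp}_{2k}\oplus\mathfrak{sl}_{2r+1}$ with $r\geq0$, or a half-spin module of $\mathfrak{so}_{10}$.*
3. *There is a nonconstant invariant polynomial, and at least one of the following holds:*
   - *there is a quadratic invariant;*
   - *some natural factor $\mathfrak{sl}_r$ with $r\ge3$ is isomorphic to no other factor;*
   - *$E$ is the spin module of $\mathfrak{so}_{11}$, or $\mathbb C^8\otimes\mathbb C^2$ for $\mathfrak{so}_7\oplus\mathfrak{sl}_2$, or $\mathbb C^7\otimes\mathbb C^2$ for $\mathfrak g_2\oplus\mathfrak{sl}_2$;*
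   - *$E$ appears in Table I.*

Case 1) covers the spaces called trivial in that classification and all spaces that are not reduced.

**Lemma 5.** *The center $\mathfrak c$ is $\mathbb R$.*

*Proof.* Suppose $\mathfrak c=\mathbb C$. Lemma 1 has three consequences for the $\mathfrak h'$-module $E$.

- It has no nonconstant holomorphic invariant.
- $\bar E\not\cong E$, since no nonzero antilinear map commutes with $\mathfrak h'$.
- $\bar E\not\cong E^*$. Otherwise an invariant sesquilinear form would force $\deg f=2$. Then $\mathfrak h$ would be $\mathbb R\oplus\mathfrak{so}(k,l)$ with $k+l\ge3$, whose center is $\mathbb R$.

The first consequence excludes case 3). In case 2), and in case 1) with $\dim U=1$, each factor is stable under conjugation. Its module is conjugate to itself or to its dual, and at most one of these modules is not self-dual. This gives $\bar E\cong E$ or $\bar E\cong E^*$, which is excluded.

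There remains case 1) with $u=\dim U\ge2$. Suppose the natural factor is not stable under conjugation. Its conjugate acts on a space of dimension at least $r$. As $u<2r$, there is no further factor. Then $2r^2=\dim\mathfrak h\ge n=2ru$ forces $u=r$, and the determinant is a holomorphic invariant.

So the natural factor has real form $\mathfrak{su}(k,l)$, preserving a Hermitian matrix $S$. Let $\mathfrak r$ be the sum of the other simple ideals of $\mathfrak h$. Regard $V$ as the space of complex $r\times u$ matrices. The map $X\mapsto X^*SX$ is invariant under $\mathfrak u(k,l)$, and its image has real dimension $u^2-\max(u-r,0)^2$. Since $H$ has an open orbit,

$$\dim\mathfrak r+1\ge u^2-\max(u-r,0)^2>\tfrac34u^2 .$$

A proper irreducible subalgebra of $\mathfrak{sl}_u(\mathbb C)$ does not exist for $u=2$, has dimension $3$ for $u=3$, and has dimension at most $u(u+1)/2$ for $u\ge4$ [15]. Hence $\mathfrak r_{\mathbb C}=\mathfrak{sl}(U)$. This is another natural factor stable under conjugation, so it also preserves a Hermitian form. Thus $\bar E\cong E^*$, a contradiction. ∎

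**Table I.** Real forms for which $E$ has a real structure. Brackets give the decomposition of $E$ under a maximal compact subgroup.

| Row | Module $E$ | Forms that remain | Forms excluded by Lemma 3 |
|---|---|---|---|
| 1 | $\mathbb C^r\otimes\mathbb C^r$, $r\ge3$ | $\mathfrak{sl}_r(\mathbb C)$ | none |
| 2 | $S^2\mathbb C^r$, $r\ge3$ | $\mathfrak{sl}_r(\mathbb R)$ | $\mathfrak{sl}_{r/2}(\mathbb H)$ [adjoint] |
| 3 | $\Lambda^2\mathbb C^{2r}$, $r\ge3$ | $\mathfrak{sl}_r(\mathbb H)$ | $\mathfrak{sl}_{2r}(\mathbb R)$ [adjoint] |
| 4 | $\mathbb C^{27}$ of $\mathfrak e_6$ | $\mathfrak e_{6(-26)}$ | $\mathfrak e_{6(6)}$ $[27]$ |
| 5 | (rows 1–4, $r=3$) $\otimes\,\mathbb C^2$ | those above $\oplus\,\mathfrak{sl}_2(\mathbb R)$ | those of rows 3, 4 $\oplus\,\mathfrak{sl}_2(\mathbb R)$ $[15+\overline{15}]$, $[27+\overline{27}]$ |
| 6 | $S^3\mathbb C^2$ | $\mathfrak{sl}_2(\mathbb R)$ | none |
| 7 | $\Lambda^3_0\mathbb C^6$ of $\mathfrak{sp}_6$ | $\mathfrak{sp}_6(\mathbb R)$ | none |
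| 8 | $\Lambda^3\mathbb C^6$ | $\mathfrak{su}(3,3)$ | $\mathfrak{sl}_6(\mathbb R)$, $\mathfrak{su}(5,1)$ $[10+\overline{10}]$ |
| 9 | half-spin of $\mathfrak{so}_{12}$ | $\mathfrak{so}^*(12)$ | $\mathfrak{so}(6,6)$, $\mathfrak{so}(10,2)$ $[16+\overline{16}]$ |
| 10 | $\mathbb C^{56}$ of $\mathfrak e_7$ | $\mathfrak e_{7(-25)}$ | $\mathfrak e_{7(7)}$ $[28+\overline{28}]$ |
| 11 | $\mathbb C^r\otimes\mathbb C^2$ of $\mathfrak{so}_r\oplus\mathfrak{sl}_2$, $r\ge3$ | $\mathfrak{so}(k,l)\oplus\mathfrak{sl}_2(\mathbb R)$, $kl>0$ | $\mathfrak{so}(r)\oplus\mathfrak{sl}_2(\mathbb R)$, $\mathfrak{so}^*(r)\oplus\mathfrak{su}(2)$ $[r+\bar r]$ |
| 12 | $\mathbb C^{2k}\otimes\mathbb C^3$ of $\mathfrak{sp}_{2k}\oplus\mathfrak{so}_3$, $k\ge2$ | $\mathfrak{sp}_{2k}(\mathbb R)\oplus\mathfrak{so}(2,1)$ | $\mathfrak{sp}_{2k}(\mathbb R)\oplus\mathfrak{so}(3)$ $[3k+\overline{3k}]$ |
| 13 | $\Lambda^3\mathbb C^7$, $\Lambda^3\mathbb C^8$ | none | $\mathfrak{sl}_7(\mathbb R)$ $[35]$, $\mathfrak{sl}_8(\mathbb R)$ $[56]$ |
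| 14 | half-spin of $\mathfrak{so}_{14}$ | none | $\mathfrak{so}(7,7)$, $\mathfrak{so}(11,3)$ $[64]$ |
| 15 | (half-spin of $\mathfrak{so}_{10}$) $\otimes\,\mathbb C^2$ | none | $\mathfrak{so}(5,5)$ or $\mathfrak{so}(9,1)$, $\oplus\,\mathfrak{sl}_2(\mathbb R)$ $[16+\overline{16}]$; $\mathfrak{so}(7,3)\oplus\mathfrak{su}(2)$ $[32]$ |

**Lemma 6.** *Either $f$ is quadratic, or $\mathfrak h'$ is one of the forms in the third column of Table I.*

*Proof.* By Lemma 5, $\bar E\cong E$. So no natural factor with $r\ge3$ is stable under conjugation, because the standard module of $\mathfrak{su}(k,l)$ would not be self-conjugate. Such factors therefore come in conjugate pairs. In rows 1 and 5, the table lists only the forms consistent with this.

Assume $\deg f>2$. In case 1) of the classification with $r\ge3$, the pairing gives $U=\mathbb C^r$, which is row 1. With $r=2$ we have $\dim U\le3$, and the only possibility is $\mathfrak{so}_3\oplus\mathfrak{sl}_2$ in row 11. Case 2) is excluded by the invariant $f$.

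In case 3), the three separately named algebras lie properly in $\mathfrak{so}_{12}$, $\mathfrak{so}_8\oplus\mathfrak{sl}_2$ and $\mathfrak{so}_7\oplus\mathfrak{sl}_2$. These larger algebras have nonconstant invariants, which are polynomials in $f$ by Lemma 1. They would thus lie in $\mathfrak h_{\mathbb C}$, a contradiction. Hence $E$ appears in Table I.

The real forms and their restrictions to maximal compact subgroups are standard; see [16] for the real structures. In particular, a half-spin module of $\mathfrak{so}(k,l)$ is real for $k-l\equiv0$ and quaternionic for $k-l\equiv4\pmod 8$. For odd $k,l$, it restricts to the tensor product of the two spin modules.

For each form in the last column, $E$ is irreducible under the compact subgroup, or is a sum of two inequivalent conjugate irreducible modules. In both cases the real module $V$ is irreducible, and Lemma 3 excludes the form. ∎

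### D. The Remaining Cases

For a regular zero $x$, consider the regular zeros $y$ at which $df(y)$ is proportional to $df(x)$. Let $O_x$ be the connected component of this set that contains $x$. If $x\in\partial^*C$, then $O_x\subset\partial^*C$, and the inward conormal has the same direction along $O_x$. Therefore

$$\xi_x(Xy)\ge0\qquad\text{for all }y\in O_x,\ X\in\mathcal W. \tag{4}$$

The left side is linear in $y$, which makes (4) restrictive.

**Lemma 7.** *Rows 5 and 12 do not occur. In row 11, one of $k,l$ equals $2$, and $O_x$ is convex for every $x\in\partial^*C$.*

*Proof.* In these rows $V=U^s$, with $s=2$ or $3$. Write $X\in\mathcal W$ in blocks $X_{ij}\in\operatorname{End}(U)$. We use two observations.

First, suppose a fixed nonzero covector is a left eigenvector of $X_{ij}$ for all $X\in\mathcal W$. Then so is every element of its orbit under the factor of $H$ acting on $U$. This orbit is connected and spans $U^*$. So all these blocks are scalar.

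Second, suppose all $X_{12}$ are scalar when $s=2$, or all $X_{13}$ and $X_{23}$ are scalar when $s=3$. Then $\mathcal W$ is of Sylvester type, because the conjugates of these coordinate functionals under the other factor of $H$ span $\mathfrak{sl}_s^*$. For $s=2$, this follows from irreducibility of $\mathfrak{sl}_2$. For $s=3$, the algebra $\mathfrak{sl}_3$ is the sum of two inequivalent irreducible $\mathfrak{so}(2,1)$-modules. In the coordinates below, they contain $E_{12}-E_{23}$ and $E_{13}$, respectively.

*Row 11.* Here $f(x,y)=Q(x)Q(y)-\langle x,y\rangle^2$, where $Q$ has signature $(k,l)$. Using $SL_2(\mathbb R)$, bring a point of $\partial^*C$ to the form $Q(x)=\langle x,y\rangle=0$. There

$$df=2Q(y)\langle x,\dot x\rangle,$$

so $x\ne0$ and $Q(y)\ne0$. Change the sign of $Q$ so that $Q(y)>0$. The set $O_{(x,y)}$ consists of the pairs $(tx,y')$, where $t>0$ and $y'$ lies in the component of $y$ in $\{y'\in x^\perp:Q(y')>0\}$.

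The form on $x^\perp/\mathbb Rx$ has signature $(k-1,l-1)$, so $k\geq2$. If $k=2$, the component is convex. If $k\ge3$, it is stable under all nonzero scalings. Then (4) gives $\langle x,X_{12}y'\rangle=0$ on $x^\perp$, and the two observations contradict (S).

*Row 5.* Here $U=\mathrm{Herm}_3(\mathbb D)$, and $f(x,y)$ is the discriminant of

$$N(\lambda x+\mu y)=N(x)\lambda^3+\langle x^\#,y\rangle\lambda^2\mu+\gamma\lambda\mu^2+N(y)\mu^3,\qquad\gamma=\langle x,y^\#\rangle .$$

At a regular zero, this cubic has a real root of multiplicity exactly two. Move it to $\mu=0$. Then $df=-4\gamma^3\langle x^\#,\dot x\rangle$, so $x$ has rank two. After an automorphism of $U$, the matrix $x$ is supported in the lower right $2\times2$ block, and $y_{11}=0$.

Write $y=y'+y''$, where $y'$ is supported in the first row and column and $y''$ in the lower block. The number $\gamma$ is a quadratic form in $y'$ alone. We may thus perturb $y'$, scale it positively, and change $y''$ arbitrarily without leaving $O_{(x,y)}$.

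Conjugation by $\operatorname{diag}(1,-1,-1)\in SO(3)$ belongs to $H$. It fixes $x$ and the conormal, and it negates $y'$. So (4) gives $(X_{12}v)_{11}=0$ whenever $v_{11}=0$. The two observations again contradict (S).

*Row 12.* Let $\omega$ be the symplectic form on $U$, and put $\omega_{ij}=\omega(x_i,x_j)$. Then $f=\omega_{13}^2+2\omega_{12}\omega_{23}$. Every regular zero can be moved by $H$ into one of the two connected sets

$$\omega_{12}=\omega_{13}=0,\qquad\pm\omega_{23}>0 .$$

Both consist of regular zeros, so $\partial^*C$ contains one of them. On it, $\omega((Xx)_1,x_2)+\omega(x_1,(Xx)_2)$ has a fixed weak sign.

We may add to $x_3$ any vector $v$ that is $\omega$-orthogonal to $x_1$ and $x_2$. Hence, for all such $v$,

$$\omega(X_{13}v,x_2)+\omega(x_1,X_{23}v)=0 .$$

Taking $x_1=0$ shows that $X_{13}$ maps every hyperplane $x_2^\perp$ into itself, so it is scalar. Now fix $x_1\ne0$. Since $k\geq2$, the admissible vectors $x_2\in x_1^\perp\setminus\mathbb Rx_1$ span $x_1^\perp$. Taking $v=x_2$ shows that $X_{23}$ maps $x_1^\perp$ into itself. So $X_{23}$ is scalar too, contradicting (S). ∎

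Rows 1–4 are the spaces in (E1). Rows 6–11, with signature $(2,l)$ in row 11, are the spaces $\mathcal P(J)$ with the conformal algebra of $J$ acting on them.

Let $H_J$ be the connected group generated by this algebra and the scalars. We use the following standard facts [13], [14], [17].

- The chambers of (2) are the open orbits of $H_J$.
- The group $H_J$ contains the translations of $J$. Its elements compose $p$ with an automorphism of the tube and multiply by a function with no zero in the tube.
- At a regular zero, $df$ is proportional to an $H_J$-conjugate of the evaluation $\mathrm{ev}_0:p\mapsto p(0)$. The evaluations at points of $J$ are dense, up to scale, among these conjugates.

Suppose $f(p)=0$ and $df(p)$ is a nonzero multiple of $\mathrm{ev}_0$. Tangency of scalings and translations gives $p(0)=0$ and $dp(0)=0$. So $p$ has the form

$$p_{a,b}=aN(z)+\langle b,z^\#\rangle,\qquad\text{and by (2),}\quad df(p_{a,b})=4N(b)\,\mathrm{ev}_0. \tag{5}$$

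Thus $O_{p_{a,b}}$ consists of the $p_{a',b'}$ with $a'\in\mathbb R$ and $b'$ in the component of $b$ in $\{N\ne0\}$.

**Lemma 8.** *In case (E3), let $\partial$ denote differentiation in the direction $e$, and put $\Sigma=H_J\{p_{a,b}:a\in\mathbb R,\ b\in\Omega\}$. Then $\mathcal K$ is a region, $-\partial^2$ preserves it, and $\partial^*\mathcal K=\Sigma\cup-\Sigma$.*

*Proof.* We begin with the classical Hermite–Poulain argument; see [18]. Let $p$ be stable and let $z$ lie in the tube. All roots of $\phi(w)=p(z+we)$ lie in the open lower half-plane. So $\phi'(0)/\phi(0)$ is zero or nonreal, and $(1+s\partial)p$ is stable for every real $s$. Since $\partial^4=0$,

$$e^{-t\partial^2}=(1-\sqrt t\,\partial)(1+\sqrt t\,\partial)$$

preserves stability for $t\ge0$.

The polynomial $N$ is stable, hence so is $e^{-\partial^2/2}N=N-\langle e,z\rangle$, where $f=-4$. The polynomial $N+\langle e,z\rangle$ has $f=4$ and vanishes at $i\sqrt3e$. Since $H_J$ preserves stability, $\mathcal K$ is a region. Every open set of stable polynomials lies in $\mathcal K$, so $-\partial^2$ preserves $\mathcal K$.

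Let $p_{a,b}\in\partial^*\mathcal K$. By Hurwitz's theorem it is stable, and so is

$$\lim_{t\to0^+}t^{-2}p_{a,b}(tz)=\langle b,z^\#\rangle .$$

Taking $z=iy$ gives $\langle b,y^\#\rangle\ne0$ for all $y\in\Omega$. The map $y\mapsto y^\#$ sends $\Omega$ onto itself, and $\Omega$ is self-dual. As $N(b)\neq0$, we get $b\in\pm\Omega$.

Thus $\partial^*\mathcal K\subset\Sigma\cup-\Sigma$. Equality holds because $\Sigma$ is connected, $\partial^*\mathcal K$ is nonempty, and $\mathcal K=-\mathcal K$. ∎

*Proof of Theorem 1.* It remains to treat $\dim Z=n-1$.

(Necessity) If (N1) fails, $A$ preserves every region. If (N2) fails, $A$ preserves an exceptional cone or the closure of its complement, and both are regions. Lemma 2 applies in each case.

(Sufficiency) Suppose (N1) holds and (1) is not nearly controllable. By Lemma 2, $A\in\mathcal W(C)$ for a region $C$, and (S) holds. By Lemmas 6 and 7, $f$ belongs to one of the three families. We show that (N2) fails.

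In each family, $\partial^*\mathcal K$ is a connected set $\Sigma$, or a union $\Sigma\cup-\Sigma$ with $\Sigma$ connected, $f$ even and $\mathcal K=-\mathcal K$. It suffices to show that $\partial^*C$ meets $\Sigma\cup-\Sigma$ for some exceptional cone. Indeed, $\partial^*C$ then contains $\Sigma$ or $-\Sigma$. The homogeneous polynomial $\mathcal L_Af$ therefore has one weak sign on $\partial^*\mathcal K$, and $A$ or $-A$ lies in $\mathcal W(\mathcal K)$.

We need one fact about a simple Euclidean Jordan algebra. The components of its set of invertible elements are determined by signature [13]. The closure of an indefinite component contains $\pm c$ for every primitive idempotent $c$. So a linear functional that is nonnegative on such a component is zero.

*Case (E1).* A regular zero $x$ has rank $r-1$. The set $O_x$ is its component among the invertible elements of a subalgebra $\mathrm{Herm}_{r-1}(\mathbb D)$, which is simple. Suppose $x\in\partial^*C$ is indefinite. Then (4) gives $\mathcal L_Af=0$ at $x$ and at all nearby zeros. By (3), this contradicts (N1). Hence $x\in\Sigma\cup-\Sigma$.

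*Case (E2).* The form $f$ is nondegenerate, since $\mathfrak g$ is irreducible. All its regular zeros lie in $\Sigma\cup-\Sigma$.

*Case (E3).* Take $p_{a,b}\in\partial^*C$. If $J=\mathrm{Herm}_3(\mathbb D)$, the argument for (E1), with (5), shows that $b\in\pm\Omega$. For $J=\mathbb R$ this is automatic.

For the other algebras, Lemma 7 shows that the component of $b$ is convex. It is then obtained from $\Omega$ by changing signs on simple ideals of $J$. The same substitution in $z$ preserves $\mathcal P(J)$ and $f$, and moves $b$ into $\pm\Omega$. So $\partial^*C$ meets $\Sigma\cup-\Sigma$ for the corresponding exceptional cone. ∎

*Proof of Theorem 2.* (Necessity) A controllable system satisfies the rank condition, and it has no invariant region.

(Sufficiency) The rank condition excludes Sylvester type, and it implies (N1) when $\dim Z=n-1$. By Theorem 1, the system is nearly controllable. The forward and backward reachable sets of every nonzero state have interior points [6]. They are therefore not contained in the two exceptional null sets, and the system is controllable.

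For the last assertion, take the control algebra $\mathfrak g=\mathfrak h$ of the given $f$. Suppose $\mathfrak l$ contains a rank one operator $x\mapsto\eta(x)v$. Then $\mathfrak lx$ contains $\eta(g^{-1}x)gv$ for all $g\in G$. For $x\ne0$, the analytic function $g\mapsto\eta(g^{-1}x)$ is not identically zero, by irreducibility. So $\mathfrak lx$ contains $gv$ for a dense set of $g$, and the rank condition holds.

In (E1), take $Ax=\operatorname{tr}(x)I$. In (E2), take $Ax=\langle v,x\rangle v$ with $v\ne0$, using the bilinear form of $f$. Both have rank one and preserve $\mathcal K$.

In (E3), take $A=-\partial^2$, which preserves $\mathcal K$ by Lemma 8. Complete the nilpotent element $\partial\in\mathfrak h'$ to an $\mathfrak{sl}_2$-triple, with $[Y,\partial]=2\partial$ and $[\partial,F]=Y$. Then

$$[\partial^2,[\partial^2,F]]=[\partial^2,\partial Y+Y\partial]=-8\partial^3 . \tag{6}$$

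The operator $\partial^3$ sends $p$ to the constant $6a$, so it has rank one. ∎

## III. Algorithm and Example

By Lemma 2, (N2) fails exactly when $\mathcal L_Af$ has one weak sign on $\partial^*\mathcal K$ for some exceptional cone. In the three families, this reads as follows.

- **(T1)** In (E1), $\langle c',Ac\rangle$ has one weak sign over all pairs of orthogonal primitive idempotents $c,c'$. That is, $A$ or $-A$ is cross-positive [19].
- **(T2)** In (E2), with $f=x^TQx$, the matrix $A^TQ+QA-\kappa Q$ is semidefinite for some real $\kappa$. This is the S-lemma with an equality constraint [20].
- **(T3)** In (E3), define polynomials $\alpha:J\to\mathbb R$ and $\sigma:J\to J$ by
$$\big(A\,p_{a,b}(\cdot-\tau)\big)(\tau)=a\,\alpha(\tau)+\langle\sigma(\tau),b\rangle .$$
The condition is that $\alpha\equiv0$ and that $\sigma(J)$ lies in the closure of one convex component of $\{N\ne0\}$.

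Test (T3) follows from (5), Lemma 8, the density of the point evaluations, and the self-duality of the convex components.

**Algorithm 1: Verification of controllability under Assumption 1**

1. If the rank condition fails, return NO.
2. Take a basis $X_1,\dots,X_\ell$ of $\mathfrak g$. Compute the greatest common divisor of the $n\times n$ minors of $[X_1x,\dots,X_\ell x]$.
3. If it has no real irreducible factor with a regular zero, return YES. Otherwise call that factor $f$.
4. If $f$ is not linearly equivalent, up to scale, to a polynomial in (E1)–(E3), return YES.
5. Return NO if the corresponding test (T1), (T2) or (T3) holds. Otherwise return YES.

**Example 1.** Consider (1) with $n=4$, $m=2$, a real parameter $\theta$, and

$$A=\begin{bmatrix}6&0&0&0\\0&2&0&0\\2\theta&0&0&0\\0&6\theta&0&0\end{bmatrix},\quad
B_1=\begin{bmatrix}1&0&0&0\\1&1&0&0\\0&2&1&0\\0&0&3&1\end{bmatrix},\quad
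B_2=\begin{bmatrix}0&3&0&0\\0&0&2&0\\0&0&0&1\\0&0&0&0\end{bmatrix}.$$

Identify $x$ with the cubic $x_1z^3+3x_2z^2+3x_3z+x_4$. Then

$$A=(z^2+\theta)\partial^2,\qquad B_1=1+\partial,\qquad B_2=3z-z^2\partial .$$

The control algebra is $\mathfrak{gl}_2(\mathbb R)$ acting on cubics, so Assumption 1 holds. The reduced rank hypersurface is given by

$$f=x_1^2x_4^2-6x_1x_2x_3x_4+4x_1x_3^3+4x_2^3x_4-3x_2^2x_3^2 ,$$

which is (E3) with $J=\mathbb R$.

Since $[\partial,[\partial,A]]=2\partial^2$, equation (6) shows that the rank condition holds for every $\theta$. Applying $A$ to $a(z-\tau)^3+3b(z-\tau)^2$ and evaluating at $\tau$ gives

$$\alpha\equiv0,\qquad\sigma(\tau)=2(\tau^2+\theta).$$

Thus (T3) holds exactly for $\theta\ge0$. The system is controllable for $\theta<0$. For $\theta\ge0$ it is not even nearly controllable: a cubic with two nonreal roots cannot be steered to one with three distinct real roots.

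## IV. Conclusion

We studied bilinear systems with unbounded inputs whose control algebra is irreducible and has full rank at some point. For these systems, the gap between the rank condition and controllability consists of exactly three families of invariant cones, each with an explicit test. Outside these families, and for systems not of Sylvester type, near-controllability fails only when the reduced rank hypersurface satisfies the Darboux identity $\mathcal L_Af=\kappa f$. Reducible control algebras, and near-controllability of systems of Sylvester type, are not classified here.
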